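# On Global Flat Outputs: Replacing a Lie-Bäcklund Atlas by a Single Chart With Auxiliary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a local-to-global principle for differential flatness. Consider a $C^\infty$ system with $n$ states and $m$ controls on an arbitrary manifold, and a compact set of jets at each of which it is flat. We add one auxiliary input that does not act on the plant. There is then a single time-invariant flat output, with values in $\mathbb R^{m+1}$, that is valid along every trajectory in this set, provided the auxiliary input carries a suitable small oscillating signal. Nothing is assumed about the local flat outputs or their transition maps. With at most $4n+m$ auxiliary inputs held at zero, a single flat output of locally finite order covers the whole complement of the intrinsic singularities. In general the auxiliary input cannot be dispensed with, and no number independent of the dimension suffices for inputs at rest. Both obstructions already occur for affine systems with $n-1$ controls.

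## 1 Introduction

A control system is flat at a point of its infinite jet space if, near that point, its trajectories correspond one-to-one to free curves in $\mathbb R^m$, through maps involving finitely many derivatives [7, 8]. This notion is local, whereas its main application, motion planning, is global.

To bridge the gap, Chang and Eun [3, 4] used several flat outputs for the quadcopter. Kaminski, Lévine and Ollivier [15] then defined *Lie-Bäcklund atlases* in general, and called *intrinsic singularities* the points that lie in no chart. In [16], building on a theorem of Martin [17], they constructed such atlases for affine systems with $n$ states and $n-1$ controls. Welde, Kvalheim and Kumar [22] obtained global group-valued flat outputs for certain mechanical systems with symmetry, and observed that a nontrivial principal bundle rules out outputs of that kind. Whenever an atlas is used, a long trajectory has to switch from one flat output to another.

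In this paper we ask: *can the charts of an arbitrary atlas be merged into one?* There are topological obstructions, and there is also an analytic difficulty. Flat outputs cannot be averaged with a partition of unity, because invertibility is not stable under small perturbations. Already $y\mapsto y+\varepsilon\dot y$ has no differential inverse.

We show that the answer is yes for every $C^\infty$ system, once auxiliary inputs are allowed. These are free signals that do not enter the system equations.

- Our main result, theorem 2, says that **one** auxiliary input suffices on every compact set free of intrinsic singularities. This holds whatever the dimensions, the state manifold, and the number and order of the local flat outputs. Every trajectory in the set, completed by an oscillating auxiliary signal, stays in one chart for all time.
- Theorem 1 covers the entire complement of the intrinsic singularities by one chart of locally finite order. It uses at most $4n+m$ auxiliary inputs, which may be kept at zero.
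- Proposition 4 and example 2 show that the number one is optimal, and that with inputs at rest the number needed is unbounded as the dimension grows.

The point is to cover trajectories and not merely jets. Using the auxiliary input as a label for the charts would cover all regular jets, but no trajectory could pass from one chart to another.

The proofs rest on the fact that two objects can be patched, although flat outputs cannot. One is a differential retraction of approximate trajectories onto exact ones. The other is an exponential map with a differential inverse.

Several ideas are borrowed from elsewhere. Exchanging the two projections of a space of pairs is Danielewski's trick [6]. Germs of retractions and stabilization play a comparable role in Banecki's work on uniform rationality [1, 2]. Our rescaling argument comes from the uniqueness proof for tubular neighborhoods [13]. Proposition 3 is a smooth version, uniform in parameters, of a consequence of Stafford's theorem [21] drawn by Quadrat and Robertz [19]: controllable linear systems with polynomial coefficients and at least two inputs are flat.

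Sections 2 and 3 set up the framework. Section 4 contains the main results, section 5 three examples, and section 6 some concluding remarks.

## 2 Control Systems with Auxiliary Inputs

We consider
$$\dot x=f(x,u),\qquad x\in X,\quad u\in\mathbb R^m, \tag{2.1}$$
where $f$ is $C^\infty$, $m\ge1$, and $X$ is a Hausdorff, second countable manifold of dimension $n\geq 1$. No rank assumption is made on $\partial f/\partial u$.

We fix an embedding $X\subset\mathbb R^d$. One may always take $d=2n$, and $d=n$ if $X$ is open in $\mathbb R^n$. We write $\mathrm{pr}$ for a smooth retraction of a neighborhood of $X$ onto $X$, and $\Pi_x$ for the orthogonal projector of $\mathbb R^d$ onto $T_xX$.

The system *with $k$ auxiliary inputs* is (2.1) with input $(u,w)$, where $w\in\mathbb R^k$ appears in no equation. Equivalently, one adds $k$ uncoupled integrators with state $w$.

## 3 Recalls on Infinite Order Jets, Charts and Variational Systems

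### 3.1 Jets and Lie-Bäcklund Morphisms

Let $\mathfrak X=X\times\mathbb R^m_\infty$, with points $\xi=(x,\bar u)=(x,u,\dot u,\dots)$ and the product topology. This space is metrizable and second countable.

A function is *smooth* if, near each point, it is a $C^\infty$ function of finitely many coordinates. Its order is thus locally finite, and finite on a neighborhood of any compact set. The Cartan field is
$$D=f(x,u)\frac{\partial}{\partial x}+\sum_{j\ge0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}} .$$
We also write $D$, or a dot, for the Cartan fields of the trivial systems $\mathbb R^k_\infty$ and of products. A trajectory *lies in* a set if its infinite jet belongs to that set at every time.

A *morphism* is a map between open subsets of such spaces that has smooth components and relates the Cartan fields. It sends trajectories to trajectories. A morphism into $\mathbb R^k_\infty$ amounts to an arbitrary $k$-tuple $y$ of smooth functions, prolonged to $\bar y=(y,Dy,\dots)$. We usually write only the formula for $y$. An *isomorphism* is a bijective morphism whose inverse is a morphism.

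We use two standard facts.

**(F1)** Inside an open subset of $\mathfrak X$, let $C$ be closed and $V\supset C$ open. There is a smooth function $s$ with values in $[0,1]$, equal to $1$ near $C$ and supported in $V$. Indeed, bump functions of finitely many coordinates give locally finite partitions of unity in the usual way.

**(F2)** A *germ along* a subset $Z$ is a family of germs of morphisms at the points of $Z$ that locally come from one morphism. By metrizability, it is represented by a morphism on a neighborhood of $Z$ [9, Theorem II.3.3.1]. Suppose it is invertible at each point and maps $Z$ homeomorphically onto $Z'$. Then the inverses form a germ along $Z'$, so it is represented by an isomorphism between neighborhoods of $Z$ and $Z'$.

### 3.2 Charts and Intrinsic Singularities

**Definition 1** ([15, 16]). A *chart* is an isomorphism from an open subset of $\mathfrak X$ onto an open subset of $\mathbb R^m_\infty$. The $m$ functions defining it form a *flat output*. We denote by $\mathfrak R$ the union of the domains of all charts. Its complement is the set of *intrinsic singularities*.

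A chart of the system with $k$ auxiliary inputs is thus an isomorphism between open subsets of $\mathfrak X\times\mathbb R^k_\infty$ and $\mathbb R^{m+k}_\infty$.

### 3.3 The Variational System

The tangent bundle $T\mathfrak X$ is the jet space of (2.1) coupled with
$$\nabla\eta=Bv,\qquad \nabla=D-A, \tag{3.1}$$
where $A=\partial f/\partial x$, $B=\partial f/\partial u$, $\eta\in T_xX$ and $v\in\mathbb R^m$. The operator $\nabla$ does not depend on the coordinates. Tangent maps of morphisms are morphisms, so a chart on $\mathfrak U$ identifies $T\mathfrak U$ with $\mathfrak U\times\mathbb R^m_\infty$.

More generally, let $\mathfrak O$ be an open subset of a jet space. A *linear system over* $\mathfrak O$ is an equation (3.1) with $\eta$ in a vector bundle of rank $n$, where in local frames $A$ and $B$ are smooth matrices on $\mathfrak O$. It is *trivial* if it is isomorphic to $\mathfrak O\times\mathbb R^m_\infty$ by a fiberwise linear isomorphism over $\mathfrak O$. It satisfies the *rank condition* [20] at a point if the columns of the $\nabla^jB$, $j\ge0$, span the fiber there.

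The next two lemmas are essentially known. See [15, 18] for module versions of the first, and [10, §2.3.8] and [5] for the method of the second. We prove them in the form needed here.

**Lemma 1.** *The variational system satisfies the rank condition at every $\xi\in\mathfrak R$. If $m=1$, then $B,\nabla B,\dots,\nabla^{n-1}B$ form a basis at $\xi$.*

*Proof.* In local coordinates, replace each function $a$ by its Taylor series $\sum_j D^ja(\xi)t^j/j!$. The fiber $T_\xi\mathfrak X$ becomes the space of formal solutions $(\eta,v)$ of (3.1), in which $\eta(0)$ is arbitrary. A chart identifies this space with the space of all $z\in\mathbb R[[t]]^m$, by differential operators over $\mathbb R[[t]]$ in both directions. Write $\eta=Pz$ and $v=Qz$.

Let $\ell_0$ annihilate all $\nabla^jB(\xi)$, and let $\ell$ solve $\dot\ell=-\ell A$ with $\ell(0)=\ell_0$. Then $D(\ell g)=\ell\nabla g$ for every $g$. Hence $\ell B=0$, and $\ell\eta$ is constant for every solution. Thus $D\circ\ell P=0$, so $\ell P=0$. This gives $\ell_0\eta(0)=0$ for all $\eta(0)$, and $\ell_0=0$.

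Now let $m=1$ and write $P=\sum_{j\le\rho}P_jD^j$ with $P_\rho\ne0$. The identity $\nabla\circ P=BQ$ shows that $Q=\sum Q_jD^j$ has order $\rho+1$, and that
$$P_\rho=BQ_{\rho+1},\qquad P_{j-1}=BQ_j-\nabla P_j\quad(1\le j\le\rho).$$
The $P_j(0)$ span $\mathbb R^n$, so $B,\dots,\nabla^\rho B$ span $\mathbb R^n$ at $\xi$.

Each $z^{(j)}$ has the form $\lambda_j\eta+\mu_jv$, with $\lambda_j$ a row and $\mu_j$ an operator. So $D^j=\lambda_jP+\mu_jQ$, and comparing orders gives $\mu_j=0$ for $j\le\rho$. Therefore $\eta(0)$ linearly determines the $\rho+1$ arbitrary numbers $z(0),\dots,z^{(\rho)}(0)$. Hence $\rho+1\le n$. ∎

**Lemma 2.** *If a linear system satisfies the rank condition throughout $\mathfrak O$, there are linear differential operators $M,N$, with smooth coefficients and locally finite order, such that*
$$\nabla M\zeta-BN\zeta=\zeta\quad\text{for all }\zeta. \tag{3.2}$$

*Proof.* Call a section $g$ *good* if there are operators $M_g,N_g$ with $\nabla M_ga-BN_ga=ga$ for every scalar $a$. The columns of $B$ are good. If $g$ is good, so is $\nabla g$, because $(\nabla g)a=\nabla(ga)-g\dot a$.

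By the rank condition and a partition of unity, we can write $\zeta=\sum_\alpha g_\alpha\,\ell_\alpha(\zeta)$. Here the $g_\alpha$ are good, and the $\ell_\alpha$ are smooth linear forms with locally finite supports. Take $M=\sum M_{g_\alpha}\circ\ell_\alpha$ and $N=\sum N_{g_\alpha}\circ\ell_\alpha$. ∎

## 4 From an Atlas to a Single Chart

### 4.1 A Global Retraction and a Global Exponential Map

Choose a sequence of charts $(\mathfrak U_i,\psi_i)$ with flat outputs $y_i$. Choose also sets $C_i\subset\mathfrak U_i$, closed in $\mathfrak R$, whose interiors cover $\mathfrak R$.

Let $\iota:\mathfrak X\to\mathbb R^{d+m}_\infty$ be the morphism defined by $(x,u)$, and write $c=(c_x,c_u)$ for the variables of its target. The map $p(\bar c)=(\mathrm{pr}(c_x),\bar c_u)$ is a smooth left inverse of $\iota$. So $\iota$ is a homeomorphism onto its image. However, $p$ is not a morphism.

**Proposition 1.** *There is a morphism $r$ from a neighborhood of $\iota(\mathfrak R)$ to $\mathfrak R$ such that $r\circ\iota=\mathrm{id}$.*

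*Proof.* The functions $y_i\circ p$ define a morphism into $\mathbb R^m_\infty$ whose composition with $\iota$ is $\psi_i$. Composing it with $\psi_i^{-1}$ gives a morphism $r_i$, defined near $\iota(\mathfrak U_i)$, with $r_i\iota=\mathrm{id}$.

Take $s_i$ equal to $1$ near $C_i$ and supported in $\mathfrak U_i$. The functions
$$c+s_i(p(\bar c))\,\big((x,u)(r_i(\bar c))-c\big),$$
extended by $c$ off the support of $s_i\circ p$, define a germ $R_i$ along $\iota(\mathfrak R)$ with values in $\mathbb R^{d+m}_\infty$. We have $R_i\iota=\iota$ on $\mathfrak R$, and $R_i=\iota r_i$ near $\iota(C_i)$.

At points of $\iota(\operatorname{int}C_i)$, we therefore have the equality of germs
$$R_j\cdots R_1=\iota\, r_iR_{i-1}\cdots R_1\qquad\text{for all } j\ge i.$$
Since $\iota$ is injective, the germs $r_iR_{i-1}\cdots R_1$ agree on overlaps. They are left inverses of $\iota$, and (F2) gives $r$. ∎

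**Proposition 2.** *There are an open neighborhood $\mathfrak N$ of the diagonal in $\mathfrak R\times\mathfrak R$ and an isomorphism*
$$(b,\xi)\longmapsto\log_b\xi\in T_b\mathfrak X$$
*from $\mathfrak N$ onto an open neighborhood of the zero section of $T\mathfrak R$, with $\log_bb=0$.*

We denote the inverse of $\log_b$ by $\exp_b$.

*Proof.* By a *logarithm over* an open set $V$ we mean a germ $L$ of isomorphism along the diagonal of $V\times V$ such that:

- $L(b,\xi)\in T_b\mathfrak X$ and $L(b,b)=0$;
- the differential of $L(b,\cdot)$ at $b$ is the identity.

Each chart provides a logarithm over $\mathfrak U_i$, namely
$$L_i(b,\xi)=(T_b\psi_i)^{-1}\big(\psi_i(\xi)-\psi_i(b)\big).$$

*Claim.* Let $L$ be a logarithm over $V$, and let $C\subset V$ be closed in $\mathfrak R$. Then there is a logarithm over a neighborhood of $C\cup\mathfrak U_i$ that equals $L$ near $C$.

Identify $T\mathfrak U_i$ with $\mathfrak U_i\times\mathbb R^m_\infty$. Over $V\cap\mathfrak U_i$, the transition $\Theta=L\circ L_i^{-1}$ has the form
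$$\Theta(b,z)=\big(b,\;z+H(b,\bar z)\big),$$
where $H$ and its first derivatives in $\bar z$ vanish at $\bar z=0$. By Taylor's formula, $H$ is locally a finite sum of terms $h(b,\bar z)\,z_\alpha^{(j)}z_\beta^{(l)}$ with $h$ smooth.

Take $s$ as in (F1). Put $\chi=\mathrm e^{1-1/s}$ where $s>0$, and $\chi=0$ elsewhere. Where $s>0$, we have $D^j\chi=\chi s^{-2j}a_j$ with $a_j$ smooth on $\mathfrak R$. Hence every quotient
$$D^j\chi\,D^l\chi/\chi \tag{4.1}$$
extends by zero to a smooth function on $\mathfrak R$. Define
$$\Theta_\chi(b,z)=\big(b,\;z+\chi^{-1}H(b,\overline{\chi z})\big)\quad\text{if }\chi(b)>0,\qquad \Theta_\chi(b,z)=(b,z)\quad\text{if }\chi(b)=0 .$$

By Leibniz's rule and (4.1), this is smooth near $(b,0)$ for $b\in V\cap\mathfrak U_i$, and the correction still vanishes to second order in $\bar z$. Off the support of $s$ it is the identity. So $\Theta_\chi$ is a germ of morphism along the whole zero section over $\mathfrak U_i$.

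The same construction applies to $\Theta^{-1}$. We check that $(\Theta^{-1})_\chi$ inverts $\Theta_\chi$ near $(b_0,0)$, for $b_0\in V\cap \mathfrak U_i$. Choose mutually inverse representatives of $\Theta$ and $\Theta^{-1}$ there. Multiplication of $z$ by $\chi(b)$ is continuous and fixes $(b_0,0)$. So both compositions of $\Theta_\chi$ and $(\Theta^{-1})_\chi$ are defined on a neighborhood of that point.

Where $\chi>0$, these two maps are the conjugates of $\Theta$ and $\Theta^{-1}$ by that multiplication. On the interior of $\{\chi=0\}$, both are the identity. Both compositions thus equal the identity on a dense set, hence everywhere.

It follows that $\Theta_\chi\circ L_i$ is a logarithm over $\mathfrak U_i$. It agrees with $L$ over $\mathfrak U_i\cap\operatorname{int}\{s=1\}$. The two glue over $\mathfrak U_i\cup\operatorname{int}\{s=1\}$, which proves the claim.

Now start with $L_1$, and apply the claim for $i=2,3,\dots$ with $C=C_1\cup\dots\cup C_{i-1}$. Over $\operatorname{int}C_i$, nothing changes after step $i$. We obtain a logarithm over $\mathfrak R$, and (F2) completes the proof. ∎

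### 4.2 A First Global Chart, with Auxiliary Inputs at Rest

**Theorem 1.** *Let $k=2d+m$, so that $k=4n+m$ is always possible. The system with $k$ auxiliary inputs has a chart, of locally finite order, whose domain contains $\mathfrak R\times\{0\}$. On this set the flat output equals $(x,u,0)$.*

*Proof.* Lemmas 1 and 2 give operators $M,N$ for the variational system over $\mathfrak R$. For $(\eta,v)\in T_b\mathfrak X$ and a free variable $\zeta\in\mathbb R^d$, put
$$\mathcal T_b(\eta,v,\zeta)=\big(\eta+M\Pi\zeta+(1-\Pi)\zeta,\;\; v+N\Pi\zeta\big),$$
with all coefficients evaluated at $b$. This is an isomorphism from $T\mathfrak R\times\mathbb R^d_\infty$ onto $\mathfrak R\times\mathbb R^{d+m}_\infty$. Indeed, by (3.2), an arbitrary $(\eta',v')$ has the unique preimage
$$\zeta=(1-\Pi)\eta'+\nabla\Pi\eta'-Bv',\qquad \eta=\Pi\eta'-M\Pi\zeta,\qquad v=v'-N\Pi\zeta .$$

Split the auxiliary input as $w=(w',\zeta)\in\mathbb R^{d+m}\times\mathbb R^d$, and set
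$$c=(x,u)+w',\qquad b=r(\bar c),\qquad z=\mathcal T_b(\log_b\xi,\zeta). \tag{4.2}$$
These formulas make sense on the open set where $r(\bar c)$ is defined and $(b,\xi)\in\mathfrak N$. When $\bar w=0$ we have $b=\xi$ and $z=0$, so this set contains $\mathfrak R\times\{0\}$.

The morphism defined by $(c,z)$ is a chart. From $\bar c$ we compute $b$. Then $\mathcal T_b^{-1}\bar z$ gives $\zeta$ and $\log_b\xi$, the map $\exp_b$ gives $\xi$, and finally $w'=c-(x,u)$. Each of these operations is a morphism, and the image of the chart is the open set where they are defined. ∎

### 4.3 A Global Chart with One Auxiliary Input

We represent an orthonormal frame of $T_xX$ by a $d\times n$ matrix $F$. Parallel transport refers to the metric induced by $\mathbb R^d$.

**Theorem 2.** *Let $K\subset\mathfrak R$ be compact. There exist an open neighborhood $V$ of $K$, a chart $(\mathfrak V,\Psi)$ of the system with one auxiliary input $w$, and a smooth function $h(t,x,u,F)$, $2\pi$-periodic in $t$, with the following properties.*

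1. *The flat output has the form $(w,z_1,\dots,z_m)$. It is time-invariant, and both it and its inverse have finite order.*
2. *Let $(x(t),u(t))$ be any trajectory lying in $V$, on any time interval, and let $F(t)$ be any parallel orthonormal frame along $x(t)$. Then the trajectory completed by*
$$w(t)=h(t,x(t),u(t),F(t))$$
*lies in $\mathfrak V$.*

*If $X$ is parallelizable, $h$ can be chosen independent of $F$.*

Let us first explain the idea. In (4.2) the auxiliary inputs serve two purposes: $\zeta$ trivializes the variational system, and $w'$ stores a copy of the trajectory. When a clock is available, $\zeta$ is unnecessary (proposition 3). The copy only has to be approximate, because $r$ turns it into an exact trajectory and $\log$ records the error exactly. An approximate copy of any number of signals, including the clock, fits into one scalar signal by frequency multiplexing (lemma 3).

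**Proposition 3.** *Consider a linear system $\nabla\eta=Bv$ over $\mathfrak O$, with $\eta\in\mathbb R^n$ and $m\ge2$. Assume that it satisfies the rank condition on a compact set $K'$. Let $\tau:\mathfrak O\to\mathbb R/2\pi\mathbb Z$ be smooth, with $D\tau=1$ and $D^j\tau=0$ for $j\ge2$ at the points of $K'$. Then the system is trivial over a neighborhood of $K'$.*

*Proof.* Throughout, $\omega$ denotes a large integer.

*Step 1: control through one input.* This is an oscillatory counterpart of Heymann's lemma [12]. Put
$$\beta(\sigma)=(1,\cos\sigma,\dots,\cos(m-1)\sigma)^T,\qquad g=B\beta(\omega\tau).$$
We show that, for all large $\omega$, the vectors $\nabla^jg$ span $\mathbb R^n$ at every point of $K'$.

Suppose not. For a sequence $\omega\to\infty$ there are then points $o_\omega\in K'$ and unit covectors annihilating all $\nabla^jg(o_\omega)$. Pass to Taylor series at $o_\omega$, and extend each covector to a formal solution $\ell_\omega$ of $\dot\ell=-\ell A$. The row $\phi_\omega=\ell_\omega B$ satisfies
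$$\phi_\omega(t)\,\beta\big(\omega\tau(o_\omega)+\omega t\big)=0. \tag{4.3}$$

Its coefficients are $\phi_{\omega,j}=\ell_\omega(0)\nabla^jB(o_\omega)/j!$, and for each $j$ they are bounded in $\omega$. By compactness and the rank condition, there are $\rho$ and $\varepsilon>0$, independent of $\omega$, with $\max_{j\le\rho}|\phi_{\omega,j}|\ge\varepsilon$. Hence
$$\mu_\omega:=\max_{j\le\rho}\omega^{-j}|\phi_{\omega,j}|\ge\varepsilon\omega^{-\rho}.$$

In the series $\mu_\omega^{-1}\phi_\omega(\sigma/\omega)$, the coefficients of degree at most $\rho$ have maximal norm $1$, and each of the others tends to $0$. Along a subsequence, the series therefore converges coefficientwise to a nonzero row of polynomials $(\phi_0,\dots,\phi_{m-1})$. We may also assume $\omega\tau(o_\omega)\to\sigma_0$ modulo $2\pi$. Then (4.3) gives
$$\sum_{l=0}^{m-1}\phi_l(\sigma)\cos l(\sigma_0+\sigma)=0 .$$
This contradicts the linear independence of distinct exponentials over the polynomials.

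*Step 2: a cyclic vector.* Let $\gamma_0(\sigma)\in\mathbb R^n$ have the entries $\cos l\sigma$ and $\sin l\sigma$ for $1\le l\le n/2$, together with $1$ if $n$ is odd. These functions form a fundamental system of a linear differential equation with constant coefficients. Their Wronskian therefore never vanishes.

Put $\gamma=\gamma_0(\omega\tau)$. Uniformly on $K'$,
$$\omega^{-j}\nabla^j\gamma=\gamma_0^{(j)}(\omega\tau)+O(1/\omega).$$
So $\gamma,\dots,\nabla^{n-1}\gamma$ is a frame on $K'$ for large $\omega$. Fix $\omega$ large enough for both steps, and shrink $\mathfrak O$ around $K'$ so that both conclusions hold on $\mathfrak O$.

*Step 3: trivialization.* Write $v=\beta(\omega\tau)v_1+(0,v')$ with $v'=(v'_2,\dots,v'_m)$. The system becomes $\nabla\eta=gv_1+B'v'$, where $B'$ consists of the last $m-1$ columns of $B$. Let $M,N$ be given by lemma 2 for the pair $(\nabla,g)$, and set
$$\zeta=B'v'-\gamma v_2',\qquad\tilde\eta=\eta-M\zeta,\qquad\tilde v_1=v_1-N\zeta .$$
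This change of variables leaves $v'$ unchanged, so it is invertible. By (3.2), it transforms the system into
$$\nabla\tilde\eta=g\tilde v_1+\gamma v_2'.$$

Expand $\tilde\eta$, $g$ and $\nabla^n\gamma$ in the frame $(\nabla^j\gamma)_{0\le j<n}$, with coefficients $\theta_j$, $g_j$ and $a_j$ respectively. The equations read
$$\theta_{j-1}=g_j\tilde v_1-\dot\theta_j-a_j\theta_{n-1}\quad(1\le j<n),\qquad v_2'=\dot\theta_0+a_0\theta_{n-1}-g_0\tilde v_1. \tag{4.4}$$
They determine all variables from $\theta_{n-1},\tilde v_1,v_3',\dots,v_m'$ and impose no relation on these $m$ variables. ∎

**Lemma 3.** *Let $K'\subset\mathbb R^\nu_\infty$ be compact, $q\ge1$ and $\varepsilon>0$. There are a constant $\Lambda$, an integer $\omega$, and a morphism $\delta$ from an open subset of $\mathbb R^1_\infty$ to $\mathbb R^\nu_\infty$ with the following property. Put*
$$E(t,c)=\sum_{l=1}^{\nu}(c_l+\Lambda)\cos l\omega t,$$
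*and let $\bar E(t,\bar c)$ be the sequence of its total time derivatives. For all $t$ and all $\bar c\in K'$, the jet $\delta(\bar E(t,\bar c))$ is defined. Its components of order less than $q$ are within $\varepsilon$ of those of $\bar c$.*

*Proof.* Choose $\Lambda$ such that $c_l+\Lambda\ge1$ on $K'$ for all $l$. By the Chinese remainder theorem, there are polynomials $P_l\in\mathbb C[Z]$ with
$$P_l\equiv2 \bmod (Z-\mathrm il)^q,\qquad P_l\equiv0 \bmod (Z-\mathrm ik)^q\quad(k\in\mathbb Z,\ |k|\le\nu,\ k\ne l).$$
For every function $a$ we have $P_l(D/\omega)(a\,\mathrm e^{\mathrm ik\omega t})=\mathrm e^{\mathrm ik\omega t}P_l(\mathrm ik+D/\omega)a$. Consequently
$$\mathrm e^{-\mathrm il\omega t}P_l(D/\omega)E=c_l+\Lambda+S_l .$$
Here $S_l$ is a fixed linear combination of terms $\omega^{-a}\mathrm e^{\mathrm ik\omega t}c_j^{(a)}$ with $a\ge q$. So $S_l$ and its first $q-1$ derivatives are $O(1/\omega)$, uniformly in $t$ and $\bar c\in K'$.

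Define $\delta$ by the time-invariant functions
$$\delta_l=|P_l(D/\omega)w|-\Lambda,$$
on the open set where none of these moduli vanishes. At $w=E$ we get $\delta_l=|c_l+\Lambda+S_l|-\Lambda$. The modulus is smooth away from $0$, so any sufficiently large $\omega$ works. ∎

*Proof of theorem 2.* Let $\hat{\mathfrak X}$ be the jet space of the system with input $u$ and state $(t,x,F)$, defined as follows: $t\in\mathbb R/2\pi\mathbb Z$ with $\dot t=1$, the state $x$ obeys (2.1), and the orthonormal frame $F$ is parallel transported. If $X$ is parallelizable, we instead let $F=F(x)$ be a fixed global orthonormal frame, and the state is $(t,x)$.

In both cases the projection $\hat\xi\mapsto\xi$ onto $\mathfrak X$ is a bundle with compact fibers. The preimage $\hat K$ of $K$ is therefore compact. Let $\hat\iota:\hat{\mathfrak X}\to\mathbb R^\nu_\infty$ be the morphism defined by
$$c=(c_x,c_u,c_t,c_F)=\big(x,\;u,\;(\cos t,\sin t),\;F\big),$$
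and put $K'=\hat\iota(\hat K)$.

*The linear part.* On a small neighborhood $\mathfrak O$ of $K'$ in $\mathbb R^\nu_\infty$, the following objects are defined:

- the morphism $b(\bar c)=r(\bar c_x,\bar c_u)$, with values in $\mathfrak R$;
- the angle $\tau=\arg c_t$;
- the frame $\Pi_{x(b)}c_F$ of $T_{x(b)}X$.

Moreover, $b(\hat\iota\hat\xi)=\xi$ and $\tau\circ\hat\iota=t$ near $\hat K$.

In this frame, the pullback $b^*T\mathfrak X$ is a linear system over $\mathfrak O$ with $\eta\in\mathbb R^n$. Since $b$ is a morphism, it inherits the conclusions of lemma 1. It is trivial after shrinking $\mathfrak O$. For $m\ge2$ this is proposition 3. For $m=1$, use (4.4) with $\gamma=B$, with $v$ in place of $v_2'$, and without $\tilde v_1$. Denote the trivialization by
$$\mathcal T_{\bar c}:T_{b(\bar c)}\mathfrak X\to\mathbb R^m_\infty .$$

*The auxiliary signal.* The set
$$\mathfrak G=\{(\bar c,\xi)\in\mathfrak O\times\mathfrak R:\ (b(\bar c),\xi)\in\mathfrak N\}$$
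is open and contains $(\hat\iota\hat\xi,\xi)$ for every $\hat\xi\in\hat K$. By compactness of $\hat K$ and the definition of the product topology, there are $q$ and $\varepsilon$ with the following property. If $\hat\xi\in\hat K$, and the components of order less than $q$ of $\bar c-\hat\iota\hat\xi$ are smaller than $\varepsilon$, then $(\bar c,\xi)\in\mathfrak G$.

Apply lemma 3 to $K'$, $q$ and $\varepsilon$, and set $h=E(t,c)$.

*The chart.* Let $\mathfrak V$ be the open set of pairs $(\xi,\bar w)$ such that $\delta(\bar w)$ is defined and $(\delta(\bar w),\xi)\in\mathfrak G$. On it, put
$$\Psi(\xi,\bar w)=\big(\bar w,\ \mathcal T_{\bar c}\log_{b(\bar c)}\xi\big),\qquad\bar c=\delta(\bar w). \tag{4.5}$$
This is a composition of morphisms. Since $\bar w$ is part of its value, $\bar c$ and $b(\bar c)$ are recovered exactly from that value. Hence $\Psi$ is inverted by the morphism
$$(\bar w,\bar z)\longmapsto\big(\exp_{b(\bar c)}\mathcal T_{\bar c}^{-1}\bar z,\ \bar w\big),\qquad\bar c=\delta(\bar w).$$
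The image of $\Psi$ is the open set where this expression is defined. So $(\mathfrak V,\Psi)$ is a chart.

By the choice of $q$ and $\varepsilon$, the domain $\mathfrak V$ contains the compact set $\{(\xi,\bar h(\hat\xi)):\hat\xi\in\hat K\}$. Shrinking $\mathfrak V$ around this set makes the orders of $\Psi$ and $\Psi^{-1}$ finite. This proves assertion 1.

Finally, the set of $\hat\xi$ with $(\xi,\bar h(\hat\xi))\in\mathfrak V$ is open and contains $\hat K$. Since $\hat{\mathfrak X}\to\mathfrak X$ is a bundle with compact fibers, this set contains the full preimage of a neighborhood $V$ of $K$. This proves assertion 2. ∎

**Remark 1.** Rescaling $w$ makes $h$, and any given finite number of its derivatives, as small as desired along the trajectories lying in $K$.

The chart can also be made independent of $K$, at the price of a disconnected domain.

**Corollary 1.** *The system with one auxiliary input has a chart, of locally finite order, with the following property. Every trajectory of (2.1) defined on a compact interval and avoiding the intrinsic singularities can be completed by a smooth signal $w$ to a trajectory lying in this chart.*

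*Proof.* In theorem 2 we may shrink $V$ to a finite union of members of a fixed countable base, with $h$ bounded over $V$. There are only countably many such unions. So there is a sequence $(V_j,\mathfrak V_j,\Psi_j,h_j)$ as in the theorem such that every compact subset of $\mathfrak R$ lies in some $V_j$.

By an affine change of $w$, arrange that $j<h_j<j+1$ over $V_j$. Then restrict $\mathfrak V_j$ to $j<w<j+1$. Since $w$ is a component of each flat output, both the domains and the images of these charts are pairwise disjoint. Their union is the required chart. ∎

### 4.4 The Obstruction Due to Equilibria

Let $\mathcal E$ be the set of $(x,u)$ such that $f(x,u)=0$ and $(x,u,0,\dots)\in\mathfrak R$. At such a point $\nabla^jB=(-A)^jB$, so the matrix $(A\ \ B)$ is onto by lemma 1. Hence $\mathcal E$ is a manifold of dimension $m$.

**Proposition 4.** *Let $h:\mathcal E\to\mathbb R^k$ be smooth, with $k\ge0$. Suppose that a chart of the system with $k$ auxiliary inputs contains all the constant trajectories $(x,u,h(x,u))$ with $(x,u)\in\mathcal E$. Then $\mathcal E$ embeds smoothly in $\mathbb R^{m+k}$.*

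*Proof.* The chart $\Psi$ sends constant trajectories to constant trajectories. Its flat output therefore defines a smooth map $\mathcal E\to\mathbb R^{m+k}$. This map has the smooth left inverse $y\mapsto(x,u)\big(\Psi^{-1}(y,0,0,\dots)\big)$, defined on an open set containing its image. So it is an embedding. ∎

## 5 Examples

### 5.1 Example 1: Affine Systems with $n-1$ Controls

Consider $\dot x=f_0(x)+G(x)u$ with $G=(f_1\ \cdots\ f_{n-1})$. Let $\tilde\Omega_0\subset\mathfrak X$ be the set where $f_1,\dots,f_{n-1}$ and one of the brackets $[f_0+Gu,f_k]$ span $T_xX$. By [16, Theorems 3 and 4], local first integrals of the $f_k$ give an atlas on $\tilde\Omega_0$. Theorem 2 therefore applies to every compact subset of $\tilde\Omega_0$.

For these systems theorem 1 can be improved: *$d$ auxiliary inputs suffice for one chart containing $\tilde\Omega_0\times\{0\}$.* In particular, $n$ suffice when $X$ is open in $\mathbb R^n$.

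To see this, write $\eta=Ga+\eta^\perp$, where $\perp$ denotes the component in $T_xX$ orthogonal to the columns of $G$. Since $\nabla f_k=[f_0+Gu,f_k]$, the map $\Gamma:a\mapsto((\nabla G)a)^\perp$ is onto this orthogonal line at every point of $\tilde\Omega_0$. After elimination of $v$, the variational system reads
$$\Gamma a+(\nabla\eta^\perp)^\perp=0 .$$
Let $^+$ denote the Moore-Penrose inverse. The variable $z=(1-\Gamma^+\Gamma)a+\Gamma^+\eta^\perp$ trivializes this system, since
$$\eta^\perp=\Gamma z,\qquad a=(1-\Gamma^+\Gamma)z-\Gamma^+\big(\nabla(\Gamma z)\big)^\perp .$$
So $\zeta$ is not needed in (4.2).

It is also enough to copy the state alone. Take $c_x=x+w$, and compute $c_u=G^+(\dot c_x-f_0)$ with $G$ and $f_0$ evaluated at $\mathrm{pr}(c_x)$. The proof of theorem 1 then shows that $(c_x,z)$ is a flat output.

### 5.2 Example 2: Sharpness

Let $Y$ be a parallelizable manifold of dimension $m$, with frame $g_1,\dots,g_m$. On $X=Y\times\mathbb R$, consider
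$$\dot y=a\,g_1(y)+\sum_{i=2}^m u_i\,g_i(y),\qquad\dot a=u_1 .$$
This system is affine, with $n=m+1$ states. Its trajectories are just the curves in $Y$, so local coordinates of $Y$ are flat outputs. Thus $\mathfrak R=\mathfrak X$ and $\mathcal E\cong Y$. Proposition 4 has three consequences.

- If $Y$ is a torus, it does not embed in $\mathbb R^m$. Taking $K=\mathcal E$, we see that for every $m$ *theorem 2 fails without the auxiliary input*.
- The manifold $Y=SO(3)$ does not embed in $\mathbb R^4$ [11]. Theorem 2 gives a flat output with four components that is valid at all attitudes, but *the signal $h(t,x,u)$ must depend on $t$*.
- For every $q\ge2$, Hsiang and Szczarba [14] constructed a parallelizable manifold of dimension $2^{4q+1}-8q-2$ with no smooth Euclidean embedding of codimension $8q$. So *no number $k$ independent of the dimension works in theorem 1*.

### 5.3 Example 3: An Explicit Global Chart

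For $p,p'\in\mathbb R^2\cong\mathbb C$, write $p\wedge p'=p_1p_2'-p_2p_1'$. Consider the nonholonomic integrator
$$\dot p=u,\qquad\dot x_3=p\wedge u .$$
Here $\tilde\Omega_0=\{u\ne0\}$, and the construction of [16] uses different flat outputs on $\{u_1\neq0\}$ and $\{u_2\ne0\}$.

Add two auxiliary inputs and put $c=p+w$. We work on the set $\{\langle u,u+\dot w\rangle>0\}$, which contains $\tilde\Omega_0\times\{0\}$. There $\dot c\ne0$, so we may define
$$\dot c=\rho\,\mathrm e^{\mathrm i\vartheta}\ \ (\rho>0),\qquad -w=(a_1+\mathrm ia_2)\,\mathrm e^{\mathrm i\vartheta},\qquad y=x_3+c\wedge w-a_1a_2 .$$
A direct computation gives
$$\dot y=c\wedge\dot c-2(\rho+\dot a_1)a_2+\dot\vartheta\,(a_1^2+a_2^2).$$

The derivative of the right-hand side with respect to $a_2$ is $-2\langle u,\dot c\rangle/\rho$, which is negative. A polynomial of degree at most two has at most one root with negative derivative, and that root depends smoothly on the coefficients. So $(c,a_1,y)$ and their derivatives determine $a_2$, and then $w$, $p$ and $x_3$. Hence $(c,a_1,y)$ is a flat output on the whole set.

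## 6 Conclusions

For $C^\infty$ systems, local flatness implies global flatness once auxiliary inputs are allowed. One oscillating input suffices on compact sets of regular points. At most $4n+m$ inputs at rest suffice on the entire regular set. In this sense, apparent singularities never force a change of flat output.

The construction starts from local flat outputs and does not decide where they exist. It relies on cutoff functions, so it says nothing about analytic flat outputs. The image of the chart is an open set whose size we have not estimated, and we give no bound on the order of the flat output. Such estimates would be needed for numerical motion planning. The least number of auxiliary inputs in theorem 1 also remains to be determined.
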